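\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bf Limits of Leave-one-out Proposals in Model-free Sign Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free sign estimation checks proposed signs for $n$ treatment effects against validation measurements that have the correct sign with probability at least $q$. The guarantee of Loper and Regier requires the proposals to be independent of every validation measurement. We determine how far this requirement can be relaxed when the effects are nonzero, the validation measurements are independent, and the proposal for each effect may use the validation measurements of all other effects. Say that the method fails if it makes at least $k$ discoveries and exceeds its target proportion of sign errors by a fixed margin, where $k$ is at most a small multiple of $n$. If the cutoff is chosen among $M$ prespecified thresholds, the worst-case failure probability has exact order $\min\{1,M\sqrt{\log(en/k)/k}\}$ for linear proposals and $\min\{1,M\sqrt n/k\}$ for monotone proposals. No moment conditions are needed. If every cutoff is searched, as in the original method, both classes can fail with probability bounded away from zero. Linear proposals with nonnegative weights remain asymptotically valid even then, provided that $k\gg n^{2/3}\log^{1/3}n$. We do not know whether this last condition is sharp.
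\end{abstract}

\section{Introduction}

Consider $n$ nonzero treatment effects $\theta_1,\ldots,\theta_n$ and independent validation measurements $X_1,\ldots,X_n$. Suppose we know only that the measurements are $q$-faithful, meaning that $\PP(\sgn(X_i)=\sgn(\theta_i))\ge q$ for each $i$. \citet{LR} showed that this is enough to vet a vector of proposals $Z_1,\ldots,Z_n$. Their Sort, Select, Estimate (SSE) method ranks the parameters by $|Z_i|$. It reports the proposed signs on the longest initial segment where they disagree with the validation signs at a rate of at most $\beta q$. Asymptotically, the proportion of wrong signs, or type S errors, is then at most $\beta$.

This guarantee requires $\boldsymbol Z$ to be independent of the whole vector $\boldsymbol X$, so the validation replicate contributes nothing to the estimates. That is a large sacrifice in a screening with two or three replicates. Yet the inequality behind SSE only needs $Z_i$ to be independent of $X_i$. One could therefore build $Z_i$ from the validation measurements of related genes or perturbations, leaving out $X_i$. With such proposals, even a single replicate could serve for both estimation and validation.

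In this article, we ask how many discoveries are needed before the output of such a procedure can be trusted. The answer depends on the form of the proposals and on the number of cutoffs that are searched (Section~\ref{sec:method}). We find the exact order of the worst-case failure probability for linear proposals and for monotone proposals (Section~\ref{sec:analysis} and Table~\ref{tab:summary}). With a fixed number of prespecified thresholds, linear proposals are safe exactly when the number of discoveries is much larger than $\log n$. For monotone proposals the corresponding number is $\sqrt n$. Neither class is safe under the unrestricted search of the original SSE, but their intersection is safe when discoveries are plentiful.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Proposals & $M$ prespecified thresholds & Every cutoff\\
\midrule
Linear & $\asymp\min\{1,M\sqrt{\log(en/k)/k}\}$ & tends to $1$\\
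Monotone & $\asymp\min\{1,M\sqrt n/k\}$ & bounded away from $0$\\
Linear and monotone & at most the linear rate & $O\big(n\sqrt{\log(en/k)}/k^{3/2}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case probability of making at least $k$ discoveries with type S error proportion above $\beta+\delta$. Here $q,\beta,\delta$ are fixed and $k\le cn$ for a small constant $c$.}
\label{tab:summary}
\end{table}

We obtain the lower bounds by constructing screenings in which the proposals pass validation although every reported sign is wrong (Section~\ref{sec:constructions}). The constructions work for every faithfulness level $q<1$. We end with three limitations of the results (Section~\ref{sec:discussion}). The upper bounds are proved in Appendix~\ref{apdx:proofs}.

\section{Related work}

Ordered testing and cross-validation are both well studied. To our knowledge, neither literature gives the worst-case error of a set that is selected by linear or monotone leave-one-out predictions and validated on the same data.

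\citet{BC}, \citet{LB} and \citet{KR} give finite-sample guarantees for searching along an ordered list. They require the null signs or $p$-values to remain valid given the ordering. \citet{LF} learn the ordering while masking the data of all hypotheses still under consideration. Leave-one-out proposals meet neither requirement, because the vector $\boldsymbol Z$ may reveal every validation sign. \citet{Z} shows that mirror thresholds can fail under dependence among the scores. Here the measurements are independent, and the proposals create all of the dependence.

\citet{DW} bound the mean squared error of the leave-one-out risk estimate for kernel classifiers by a multiple of $n^{-1/2}$, and show that this order is attained. \citet{NUW} prove lower bounds for general numbers of folds. These results concern an average over all $n$ observations. The same order $n^{-1/2}$ appears in our theorems when $M=1$ and $k\asymp n$. The main difficulty here is that the selected set has random size and may be far smaller than both $n$ and its own expected size. Worst-case standard errors of cross-validation are also the subject of a recent preprint \citep{CV}.

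\citet{APK} observe that the negative of a leave-one-out mean ranks the held-out labels perfectly. Theorem~\ref{thm:full}(a) is their example transferred to SSE, and our linear lower bound uses it as a building block. Our monotone lower bound adapts the random increasing sets of \citet{T}.

Our upper bounds use exchangeable pairs in the manner of \citet{C}, random sampling in the manner of \citet{CS}, and the sensitivity bound of \citet{K} for unions of halfspaces. They also use the random partition argument of \citet{P}, as applied by \citet{K}. The new step is a comparison between resampling one \emph{selected} coordinate and resampling a small random set of coordinates.

\section{The leave-one-out SSE method}
\label{sec:method}

\begin{algorithm}[t]
\caption{SSE with leave-one-out proposals.}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Measurements $\boldsymbol X$, leave-one-out rule $(f_1,\ldots,f_n)$, target $\beta$, faithfulness $q$, and optionally a finite set of thresholds $\mathcal T\subset(0,\infty)$
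\State $Z_i\gets f_i(\boldsymbol X)$ for each $i$
\If{$\mathcal T$ is supplied}
\State the candidates are the sets $S_t=\{i:|Z_i|\ge t\}$, $t\in\mathcal T$
\Else
\State sort by decreasing $|Z_i|$, breaking ties by index
\State the candidates are all initial segments
\EndIf
\State $\hat S\gets$ the largest candidate $S$ with $|\{i\in S:\sgn(Z_i)\ne\sgn(X_i)\}|\le\beta q|S|$, or $\emptyset$ if there is none
\State \Return $\hat S$ and the estimates $\sgn(Z_i)$, $i\in\hat S$
\end{algorithmic}
\end{algorithm}

\subsection{Input}

Throughout, the parameters $\theta_i$ are nonzero and the measurements $X_i$ are independent and $q$-faithful. They need not be identically distributed or have any moments.

\begin{definition}
A leave-one-out rule is a collection of measurable functions $f_1,\ldots,f_n:\mathbb R^n\to\mathbb R$ such that $f_i(\boldsymbol x)$ does not depend on $x_i$. The rule is \emph{linear} if $f_i(\boldsymbol x)=b_i+\sum_{j\ne i}w_{ij}x_j$. It is \emph{monotone} if each $f_i$ is nondecreasing in every coordinate. It is \emph{averaging} if it is linear with all $w_{ij}\ge0$.
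\end{definition}

Leave-one-out ridge and Gaussian process predictions with fixed hyperparameters are linear. Medians over related genes are monotone. Nearest-neighbor means are averaging. The rule and the thresholds may depend in any way on information independent of $\boldsymbol X$, such as other replicates, and we condition on that information. Taking all $w_{ij}=0$ recovers the proposals of \citet{LR}.

\subsection{Selection and failure}

Algorithm~\ref{alg} has two versions. The \emph{$M$-threshold} version receives a non-random set $\mathcal T$ of at most $M$ thresholds. The \emph{full} version searches every cutoff; it is the original SSE applied to $(\boldsymbol Z,\boldsymbol X)$. In either case the type S error proportion is
\[
V=\frac{|\{i\in\hat S:\sgn(Z_i)\ne\sgn(\theta_i)\}|}{\max\{|\hat S|,1\}}.
\]

\begin{definition}
Fix $q,\beta\in(0,1)$ and $\delta\in(0,1-\beta)$. For an integer $k\ge1$, the method \emph{fails} if $|\hat S|\ge k$ and $V>\beta+\delta$. For a class $\mathcal C$ of rules, $F_{\mathcal C}(n,k,M)$ is the supremum of the failure probability of the $M$-threshold version. The supremum is over parameters, measurement distributions, rules in $\mathcal C$, and threshold sets. The corresponding supremum for the full version is $F^{\mathrm{full}}_{\mathcal C}(n,k)$.
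\end{definition}

A user who discards outputs smaller than $k$ has expected type S error proportion at most $\beta+\delta$ plus the failure probability.

\section{Analysis of error control}
\label{sec:analysis}

For any leave-one-out rule and fixed $t$, the event that $i\in S_t$ has a wrongly signed proposal is independent of $X_i$. The argument for Lemma~1 of \citet{LR} therefore still applies: the expected number of errors in $S_t$ is at most $1/q$ times the expected number of disagreements. This does not by itself give error control (Section~\ref{subsec:parity}). The following theorems quantify the control that is available. The positive constants $c$ and $C$ depend only on $(q,\beta,\delta)$ and may change from line to line.

\begin{theorem}[Linear rules]\label{thm:lin}
For all integers $M\ge1$ and $1\le k\le cn$,
\[
c\min\left\{1,M\sqrt{\frac{\log(en/k)}{k}}\right\}
\le F_{\mathrm{lin}}(n,k,M)\le
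C\min\left\{1,M\sqrt{\frac{\log(en/k)}{k}}\right\}.
\]
The upper bound holds for all $k\le n$.
\end{theorem}

\begin{theorem}[Monotone rules]\label{thm:mon}
For all integers $M\ge1$ and $1\le k\le cn$,
\[
c\min\left\{1,\frac{M\sqrt n}{k}\right\}
\le F_{\mathrm{mon}}(n,k,M)\le
C\min\left\{1,\frac{M\sqrt n}{k}\right\}.
\]
The upper bound holds for all $k\le n$.
\end{theorem}

Thus, in the range $k\le cn$, the failure probability vanishes uniformly over linear rules if and only if $k/(M^2\log(en/k))\to\infty$. It vanishes uniformly over monotone rules if and only if $k/(M\sqrt n)\to\infty$. We next consider the original search over every cutoff.

\begin{theorem}[Full search]\label{thm:full}
Let $1\le k\le n$.
\begin{enumerate}
\item[(a)] For linear rules, $F^{\mathrm{full}}_{\mathrm{lin}}(n,k)\ge\PP(\mathrm{Binomial}(n,1-q)\ge k)$.
\item[(b)] For monotone rules, $F^{\mathrm{full}}_{\mathrm{mon}}(n,k)\ge c$ whenever $k\le cn$.
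\item[(c)] For averaging rules, $F^{\mathrm{full}}_{\mathrm{avg}}(n,k)\le Cn\sqrt{\log(en/k)}/k^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
With non-random proposals, Hoeffding's inequality applied to \eqref{eq:failure} below bounds the failure probability of the full search by $Ce^{-ck}$. Leave-one-out proposals therefore have two costs. The decay in $k$ becomes polynomial, and the union bound over thresholds becomes tight up to constants, even though the candidates are nested.
\end{remark}

\begin{remark}
In the lower bound for Theorem~\ref{thm:lin}, the offending candidate has no disagreements at all. The bound therefore persists if the tolerance $\beta q$ is replaced by any smaller number, including zero.
\end{remark}

\begin{remark}\label{rem:blocks}
The upper bound of Theorem~\ref{thm:lin} also holds for additive rules $f_i(\boldsymbol x)=b_i+\sum_{j\ne i}h_{ij}(x_j)$. With an extra factor $\kappa^3$, it holds when the measurements form independent sub-experiments of size at most $\kappa$, with arbitrary dependence inside each. In that case $f_i$ must leave out the whole sub-experiment containing $i$. Both claims are proved in Appendix~\ref{apdx:theorems}.
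\end{remark}

\section{Constructions}
\label{sec:constructions}

This section proves all of the lower bounds. Let $p=1-q$ and let $W_1,\ldots,W_n$ be independent $\mathrm{Bernoulli}(p)$ variables. Set $\theta_i=-1$ and $X_i=2W_i-1$, so that each $X_i$ is $q$-faithful. We call $i$ a \emph{one} or a \emph{zero} according to the value of $W_i$.

Every proposal below is positive, and hence wrong, and the disagreements are exactly the zeros. The method therefore fails, with $V=1$, as soon as some candidate $S$ has $|S|\ge k$ and at most $\beta q|S|$ zeros. Each $S_t$ is an initial segment, so the full version then fails as well.

\subsection{Unrestricted rules}
\label{subsec:parity}

The familiar parity strategy for hat-guessing puzzles shows why some structure is needed. Fix $\pi\in\{0,1\}$. Put $Z_i=2$ if $\sum_{j\ne i}W_j\not\equiv\pi\pmod 2$, and $Z_i=1$ otherwise. Whenever $\sum_jW_j\equiv\pi$, the candidate $S_2$ is exactly the set of ones. For the better choice of $\pi$, a single threshold thus gives failure probability at least $\frac12\PP(\mathrm{Binomial}(n,p)\ge k)$.

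\subsection{Linear rules}

\paragraph{Construction.}
Take $G$ disjoint blocks of $B$ indices. Let $N_g$ be the number of ones in block $g$ and let $N_*=\min_gN_g$. For $i$ in block $g$, put
\[
Z_i=B+1-\sum_{j\in\text{block }g,\ j\ne i}W_j=B+1-N_g+W_i .
\]
Put $Z_i=1$ outside the blocks. This is a linear rule. At the threshold $t=B+2-N_*$, the set $S_t$ consists of the ones in the blocks that attain the minimum. It has at least $N_*$ elements and no zeros. Failure therefore occurs whenever $N_*\ge k$ and this set is a candidate.

Taking $G=1$ and $B=n$ proves Theorem~\ref{thm:full}(a). With only $M$ thresholds, we must guess $N_*$ in $M$ attempts. Using many blocks makes this easier, because a minimum is more concentrated than a single count. We take
\[
B=\lceil12k/p^2\rceil,\qquad G=\min\big\{\lfloor n/B\rfloor,\lfloor e^{p^2B/4}\rfloor\big\}.
\]
If $k\le cn$ with $c$ small, then $G\ge1$.

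\paragraph{Results.}
Since $k\le pB/2$, Hoeffding's inequality gives
\[
\PP(N_*<k)\le Ge^{-p^2B/2}\le e^{-3}<0.05 .
\]
Let $H$ be the $\mathrm{Binomial}(B,p)$ distribution function, and let $a$ be the least integer with $H(a)\ge1/(2G)$. Then $\PP(N_*\le a)\ge1-e^{-1/2}>0.39$. In particular, $a\ge k\ge1$.

Let $u=\lceil pB+\sqrt B\rceil$. Hoeffding's inequality shows that $H(u)>3/4$, so $u\ge a$, and that $a\ge pB-\sqrt{B\log(2G)/2}$. The average slope of $\log H$ between $a-1$ and $u$ is therefore at least
\[
\frac{\log(3G/2)}{\sqrt B+\sqrt{B\log(2G)/2}+2}\ \ge\ \gamma:=\frac1{10}\sqrt{\frac{\log(eG)}{B}} .
\]
Partial sums of a log-concave sequence are log-concave, so $\log H$ is concave on the nonnegative integers. Its slope to the left of $a-1$ is thus at least $\gamma$. With $h=\lceil1/\gamma\rceil$, we obtain
\[
\PP(N_*<a-h)\le G\,H(a-1-h)\le Ge^{-1}H(a-1)<\frac1{2e}<0.19 .
\]
Hence $\max\{k,a-h\}\le N_*\le a$ with probability at least $0.15$. Since $\gamma<1$, this range contains at most $h+1\le3/\gamma$ integers. Use the thresholds $B+2-v$ for the $M$ most likely values $v$ in the range, or for all of them if there are fewer than $M$. The failure probability is then at least $0.05\min\{1,M\gamma\}$.

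If $G=\lfloor n/B\rfloor$, then $\log(eG)\ge c\log(en/k)$. Otherwise $\log(eG)\ge p^2B/4$. In both cases $\gamma\ge c\min\{1,\sqrt{\log(en/k)/k}\}$, which proves the lower bound in Theorem~\ref{thm:lin}.

\subsection{Monotone rules}

\paragraph{Construction.}
Give each $k$-element set $E\subset\{1,\ldots,n\}$ an independent label $U_E$, uniform on $(0,1)$. Put
\[
Z_i=2-\min\{U_E:\ i\in E,\ X_j>0\text{ for all }j\in E\setminus\{i\}\},
\]
where an empty minimum equals $1$. For every value of the labels, this is a monotone leave-one-out rule. We bound the failure probability averaged over the labels, using thresholds that do not depend on them. Some fixed value of the labels then does at least as well.

Consider a threshold $2-\rho$ with $0<\rho<1$. Call $E$ \emph{active} if $U_E\le\rho$, \emph{full} if it has no zeros, and \emph{almost full} if it has exactly one. The candidate $S_{2-\rho}$ contains every active full set. Each zero in this candidate is the unique zero of some active almost full set. Failure therefore occurs if some full set is active and at most $\beta qk$ almost full sets are active.

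\paragraph{Results.}
If $1\le k\le cn$ with $c$ small, then $\max\{k,\sqrt n\}\le pn/4$. The number $v$ of ones satisfies $|v-pn|\le\sqrt n$ with probability at least $0.7$. Condition on any such $\boldsymbol W$, and note that $v-k\ge pn/2$. There are $\binom vk$ full sets, and the number of almost full sets is
\[
(n-v)\binom v{k-1}\le\frac{2k}{p}\binom vk .
\]
Let $\lambda=\beta qp/4$ and suppose that
\begin{equation}\label{eq:window}
\lambda/e\le\rho\binom vk\le\lambda .
\end{equation}
Some full set is then active with probability at least $1-e^{-\lambda/e}\ge\lambda/(2e)$. The expected number of active almost full sets is at most $\beta qk/2$, so there are at most $\beta qk$ of them with probability at least $1/2$. These two events involve different labels. The conditional failure probability is thus at least $\lambda/(4e)$.

In the range $|v-pn|\le\sqrt n$, we have $\binom{v+1}k/\binom vk\le e^{2k/(pn)}$. One value of $\rho$ therefore satisfies \eqref{eq:window} throughout any run of at most $\lceil pn/(2k)\rceil$ consecutive values of $v$. The range splits into at most $1+6k/(p\sqrt n)$ such runs. Using the thresholds of the $M$ most likely runs gives failure probability at least
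\[
\frac{0.7\lambda}{4e}\min\left\{1,\frac{M}{1+6k/(p\sqrt n)}\right\}\ge c\min\left\{1,\frac{M\sqrt n}k\right\}.
\]
This proves the lower bound in Theorem~\ref{thm:mon}. Taking $M=n$ proves Theorem~\ref{thm:full}(b).

\section{Discussion}
\label{sec:discussion}

Independence between the proposals and the validation replicate can be replaced by a leave-one-out condition, at a price that we have determined up to constants for linear and monotone rules. Three limitations remain.

First, we have no matching lower bound for Theorem~\ref{thm:full}(c). The full search with averaging rules may be valid with far fewer than $n^{2/3}$ discoveries.

Second, the constants in the upper bounds are large, and the lower bounds use two-valued measurements and adversarial rules. The theorems describe what can be guaranteed from faithfulness and the form of the rule alone. A particular smoother may behave much better.

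Third, we assume more independence among the validation measurements than \citet{LR} do. A batch effect shared by many parameters could pass into their leave-one-out proposals, and we handle only the bounded sub-experiments of Remark~\ref{rem:blocks}. Weights tuned on $\boldsymbol X$ are also outside the linear class.

\appendix
\section{Proofs}
\label{apdx:proofs}

\subsection{Reduction to independent bits}

Let $s_i=\sgn(\theta_i)$. Write $s_iX_i$ as its quantile function evaluated at a uniform variable. By faithfulness, this quantile function is positive on $(1-q,1)$. Generate the uniform variable by drawing one uniform point from $(0,1-q)$ and another from $(1-q,1)$, and choosing the second if an independent bit $Y_i\sim\mathrm{Bernoulli}(q)$ equals $1$.

Condition on all $2n$ points. Then $X_i=x_i(Y_i)$ for fixed numbers satisfying
\begin{equation}\label{eq:bits}
s_ix_i(1)>0,\qquad s_ix_i(1)\ge s_ix_i(0).
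\end{equation}
It suffices to prove the upper bounds under this conditioning.

For a set $A$ of indices, define its \emph{deficit} as $D(A)=\sum_{i\in A}(q-Y_i)$. Suppose that the method fails, and let $A=\{i\in\hat S:s_iZ_i\le0\}$ be its set of errors. Each $i\in A$ with $Y_i=1$ is a disagreement, so
\[
\sum_{i\in A}Y_i\le\beta q|\hat S|\le\frac{\beta q}{\beta+\delta}|A|.
\]
Failure therefore implies
\begin{equation}\label{eq:failure}
D(A)\ge\eta_0|A|\quad\text{and}\quad|A|\ge m_0,
\qquad\text{where }\eta_0=\frac{q\delta}{\beta+\delta},\quad m_0=\lceil\beta k\rceil .
\end{equation}

\begin{definition}
A \emph{selector} assigns a set $A(y)\subset\{1,\ldots,n\}$ to each $y\in\{0,1\}^n$, in such a way that the membership of $i$ does not depend on $y_i$.

It is a \emph{halfspace selector} if $A(y)=\{j:\ell_j(y)\ge0\}$ for affine functions $\ell_j$. Since the cube is finite, strict inequalities can also be written in this form.

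It is a \emph{monotone selector} if, after reversing the order of some coordinates, each membership indicator is either nondecreasing in all coordinates or nonincreasing in all coordinates.
\end{definition}

All of the upper bounds follow from the next inequality.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1]$, let $m\ge1$ be an integer, let $L_m=\log(e+n/m)$, and write $A=A(Y)$. Then
\[
\PP\big(D(A)\ge\eta\max\{|A|,m\}\big)\le\frac{C_0}{\eta^2}\times
\begin{cases}
\sqrt{L_m/m}&\text{for a halfspace selector,}\\
\sqrt n/m&\text{for a monotone selector.}
\end{cases}
\]
\end{proposition}

\subsection{Four lemmas}

Let $Y'$ be an independent copy of $Y$. For a set $J$ of indices, let $Y^J$ equal $Y'$ on $J$ and $Y$ elsewhere. Write $A^J=A(Y^J)$, and write $Y^i$ and $A^i$ when $J=\{i\}$. Define
\[
d(A,A')=\min\left\{1,\frac{|A\sd A'|}m\right\},\qquad
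Q_m=\EE\Big[\II(|A|\le3m)\sum_{i\in A}d(A,A^i)\Big].
\]
The quantity $Q_m$ measures how much the selected set moves when one of its own members is resampled.

\begin{lemma}\label{lem:stein}
For any selector, $\PP(|A|\le2m,\ D(A)\ge\eta m)\le(3+2Q_m)/(\eta^2m)$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\min\{1,\max\{u,0\}\}$ and
\[
\phi(Y)=\psi\left(\frac{D(A)}{\eta m}\right)\psi\left(3-\frac{|A|}m\right).
\]
The product $D(A)\phi(Y)$ is nonnegative, and it is at least $\eta m$ on the event in question. Exchanging $Y_i$ and $Y_i'$ preserves both their joint law and the membership of $i$. Hence
\begin{align*}
\EE[D(A)\phi(Y)]&=\sum_i\EE\big[\II(i\in A)(Y_i'-Y_i)\phi(Y)\big]\\
&=\frac12\sum_i\EE\big[\II(i\in A)(Y_i'-Y_i)(\phi(Y)-\phi(Y^i))\big]\\
&\le\frac12\sum_i\EE\big[\II(i\in A)\,|\phi(Y)-\phi(Y^i)|\big]\\
&=\sum_i\EE\big[\II(i\in A)(\phi(Y)-\phi(Y^i))_+\big].
\end{align*}
The positive part vanishes unless $|A|\le3m$. Replacing $Y$ by $Y^i$ changes the deficit by at most $1+|A\sd A^i|$ and the size by at most $|A\sd A^i|$. As $0\le\phi\le1$, it follows that
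\[
|\phi(Y)-\phi(Y^i)|\le\frac1{\eta m}+\frac2\eta\,d(A,A^i).
\]
Thus $\EE[D(A)\phi(Y)]\le(3+2Q_m)/\eta$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\Gamma$ contain each index independently with probability $1/(8m)$, and let $g_\Gamma(A)=\II(A\cap\Gamma\ne\emptyset)$. For fixed sets $A,A'$ with $|A|\le3m$,
\[
d(A,A')\le16\,\PP\big(g_\Gamma(A)\ne g_\Gamma(A')\big).
\]
\end{lemma}

\begin{proof}
If $|A'\setminus A|\ge m$, let $T$ consist of $m$ elements of $A'\setminus A$. Otherwise let $T=A\sd A'$. In both cases $|A\cup T|\le4m$ and $|T|\ge m\,d(A,A')$. The two values of $g_\Gamma$ differ whenever $\Gamma\cap(A\cup T)$ is a single element of $T$. This has probability at least $\frac{|T|}{8m}\left(1-\frac{4m}{8m}\right)=\frac{|T|}{16m}$.
\end{proof}

A function on $\{-1,1\}^K$ is \emph{unate} if it is monotone in each coordinate, in a direction that may depend on the coordinate. The next lemma is Proposition~3 of \citet{K} with an explicit constant. We include a short version of his proof.

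\begin{lemma}\label{lem:kane}
Let $g=\max\{0,g_1,\ldots,g_L\}$, where each $g_l:\{-1,1\}^K\to\{0,1\}$ is unate. Let $\sigma$ be uniform, and let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped. Then
\[
\sum_{a=1}^K\PP\big(g(\sigma)\ne g(\sigma^a)\big)\le\sqrt{8K\log(L+1)} .
\]
\end{lemma}

\begin{proof}
Choose $u^{(l)}\in\{-1,1\}^K$ so that $g_l$ is nondecreasing in each $u^{(l)}_a\sigma_a$. Let $l(\sigma)$ be the least $l$ with $g_l(\sigma)=1$, or $\infty$ if there is none. Put $h_a(\sigma)=u_a^{(l(\sigma))}\sigma_a$, with $u^{(\infty)}=0$. We claim that
\[
\II\big(g(\sigma)\ne g(\sigma^a)\big)\le h_a(\sigma)+h_a(\sigma^a).
\]
If $l(\sigma)=l(\sigma^a)$, both sides are zero. Otherwise we may assume that $l(\sigma)<l(\sigma^a)$. Flipping $a$ then turns off $g_{l(\sigma)}$, so $h_a(\sigma)=1$. If $l(\sigma^a)=\infty$, both sides equal one. If not, the left side is zero and the right side is nonnegative.

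The sum in the lemma is therefore at most $2\,\EE\max\{0,\max_l\langle u^{(l)},\sigma\rangle\}$. This is a maximum of $L+1$ centered sub-Gaussian variables with variance proxy $K$, whose expectation is at most $\sqrt{2K\log(L+1)}$.
\end{proof}

The last lemma is the main step. It replaces the data-dependent coordinates in $Q_m$ by coordinates chosen independently of the data.

\begin{lemma}\label{lem:compare}
Let $K=24m$, and let $J$ contain each index independently with probability $1/K$, independently of $(Y,Y')$. For a halfspace selector,
\[
Q_m\le8K\,\EE\big[\II(|A|\le3m)\,d(A,A^J)\big]+6mne^{-3m}.
\]
\end{lemma}

\begin{proof}
Let $\xi_{jl}=\ell_j(Y^l)-\ell_j(Y)$, which is a fixed multiple of $Y_l'-Y_l$. For each $j$, the variables $\xi_{j1},\ldots,\xi_{jn}$ are independent and symmetric, and
\[
\ell_j(Y^J)=\ell_j(Y)+\sum_{l\in J}\xi_{jl}.
\]
Write $\PP_J$ and $\EE_J$ for probability and expectation given $(Y,Y')$. For $\epsilon\in\{-1,1\}$, let
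\[
\pi_{j,\epsilon}=\PP_J\Big(\epsilon\sum_{l\in J}\xi_{jl}\ge0\Big).
\]

We first show that these probabilities are rarely small. Partition the indices into $J_1,\ldots,J_K$ by independent uniform labels, so that each part has the law of $J$. Let $I_a=\II(\epsilon\sum_{l\in J_a}\xi_{jl}\ge0)$. Then $K\pi_{j,\epsilon}$ is the average of $\sum_aI_a$ over the partition. For a fixed partition, the $I_a$ are independent with means at least $1/2$. Jensen's inequality and Hoeffding's lemma give
\[
\EE e^{K(1/2-\pi_{j,\epsilon})}\le\EE e^{\sum_a(1/2-I_a)}\le e^{K/8}.
\]
Hence $\PP(\pi_{j,\epsilon}<1/4)\le e^{-K/8}=e^{-3m}$. The event that this happens for some pair $(j,\epsilon)$ contributes at most $3m\cdot2ne^{-3m}$ to $Q_m$.

Now fix $(Y,Y')$ such that $|A|\le3m$ and every $\pi_{j,\epsilon}\ge1/4$. For each $i\in A$, choose $T_i\subset A\sd A^i$ with $|T_i|=m\,d(A,A^i)$. Let $j\in T_i$. Adding $\xi_{ji}$ to $\ell_j(Y)$ changes the membership of $j$, and moving further in the direction $\epsilon=\sgn(\xi_{ji})$ cannot undo the change. Thus $j\in A\sd A^J$ whenever $J\cap A=\{i\}$ and $\epsilon\sum_{l\in J\setminus A}\xi_{jl}\ge0$.

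The sets $J\cap A$ and $J\setminus A$ are independent, and $\PP_J(J\cap A=\{i\})=\PP_J(J\cap A=\emptyset)/(K-1)$. Therefore
\begin{align*}
\PP_J\big(J\cap A=\{i\},\ j\in A\sd A^J\big)
&\ge\frac1{K-1}\,\PP_J\Big(J\cap A=\emptyset,\ \epsilon\sum_{l\in J}\xi_{jl}\ge0\Big)\\
&\ge\frac1K\left(\frac14-\frac{3m}K\right)=\frac1{8K}.
\end{align*}
The events $\{J\cap A=\{i\}\}$ are disjoint, and $d(A,A^J)\ge|T_i\cap(A\sd A^J)|/m$ for every $i\in A$. It follows that
\[
\EE_J\,d(A,A^J)\ge\sum_{i\in A}\frac{|T_i|}{8Km}=\frac1{8K}\sum_{i\in A}d(A,A^i).
\]
Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix a set $\Gamma$ and a partition $J_1,\ldots,J_K$ of the indices, with empty parts allowed. For $\sigma\in\{-1,1\}^K$, let $Y(\sigma)$ equal $Y$ on the parts with $\sigma_a=1$ and $Y'$ on the others. The pair $(Y(\sigma),Y(\sigma^a))$ has the law of $(Y,Y^{J_a})$. Suppose that, for every value of $(Y,Y')$, the function $\sigma\mapsto g_\Gamma(A(Y(\sigma)))$ is a maximum of $L$ unate functions. Lemma~\ref{lem:kane} then gives
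\begin{equation}\label{eq:partition}
\sum_{a=1}^K\PP\big(g_\Gamma(A)\ne g_\Gamma(A^{J_a})\big)\le\sqrt{8K\log(L+1)} .
\end{equation}

For a monotone selector, use the partition into singletons. The maximum of the nondecreasing indicators indexed by $\Gamma$ is unate in $\sigma$, and so is the maximum of the nonincreasing ones. Thus we may take $L=2$. Averaging \eqref{eq:partition} over $\Gamma$ and applying Lemma~\ref{lem:sample} gives
\[
Q_m\le16\sqrt{8n\log3}\le48\sqrt n .
\]

For a halfspace selector, each $\ell_j(Y(\sigma))$ is affine in $\sigma$ for every partition. Thus we may take $L=|\Gamma|$. Use the random partition from the proof of Lemma~\ref{lem:compare}, with $K=24m$. Lemma~\ref{lem:sample}, inequality \eqref{eq:partition} and Jensen's inequality give
\[
\EE\big[\II(|A|\le3m)\,d(A,A^J)\big]\le16\,\EE\sqrt{8\log(|\Gamma|+1)/K}\le16\sqrt{8L_m/K}.
\]
We may assume that $L_m\le m$, since the proposition is otherwise trivial. Then $n\le me^m$, so $6mne^{-3m}\le6m^2e^{-2m}<1$. Lemma~\ref{lem:compare} yields
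\[
Q_m\le128\sqrt{192\,mL_m}+1 .
\]

Both bounds on $Q_m$ remain valid with $m$ replaced by $2^rm$, because $L_m$ is decreasing in $m$. The event in the proposition is contained in
\[
\bigcup_{r\ge0}\big\{|A|\le2^{r+1}m,\ D(A)\ge\eta2^rm\big\}.
\]
Apply Lemma~\ref{lem:stein} to each of these events and sum the resulting geometric series. \qed

\subsection{Upper bounds in the theorems}
\label{apdx:theorems}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:lin} and~\ref{thm:mon}]
For $t>0$, the set of errors in $S_t$ is $A_t=\{i:-s_iZ_i\ge t\}$. This is a selector, because $Z_i$ does not depend on $Y_i$. It is a halfspace selector for a linear rule and a monotone selector for a monotone rule. By \eqref{eq:failure}, failure implies that $D(A_t)\ge\eta_0\max\{|A_t|,m_0\}$ for some $t\in\mathcal T$. Apply Proposition~\ref{prop:main} to each threshold, noting that $m_0\ge\beta k$ and $L_{m_0}\le C\log(en/k)$.
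\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(c)]
Split the indices into two classes according to $s_i$. Order each class by decreasing $z_i=-s_iZ_i$, breaking ties by index. For each $j$, let $P_j(y)$ be the initial segment of the class of $j$ that ends at $j$. Define
\[
\tilde P_j(y)=\{i:\ i\in P_j(y\text{ with }y_i\text{ set to }1)\}.
\]
Membership of a classmate $i$ is decided by the sign of the affine function $z_i-z_j$ evaluated with $y_i=1$. Hence $\tilde P_j$ is a halfspace selector.

Let $i\ne j$ be in the same class. Setting $y_i=1$ leaves $z_i$ unchanged. It cannot increase $z_j$, whose dependence on $y_i$ is through $-w_{ji}s_ix_i(y_i)$, because $w_{ji}\ge0$ and \eqref{eq:bits} holds. Thus $\tilde P_j\supset P_j$. Every additional member has $Y_i=0$, and so adds $q\ge\eta_0$ to the deficit.

Suppose that the method fails, with error set $A$. By \eqref{eq:failure}, the intersection $A'$ of $A$ with one of the two classes has $D(A')\ge\eta_0|A|/2$. In particular, $|A'|\ge r:=\lceil\eta_0m_0/4\rceil$. The wrongly signed proposals are those with $z_i\ge0$, and for them $z_i=|Z_i|$. Hence $A'$ is an initial segment of its class.

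If $j$ is one of the last $r$ members of $A'$, then $P_j$ omits fewer than $\eta_0m_0/4$ members of $A'$. Consequently
\[
D(P_j)\ge\frac{\eta_0}4|A|\ge\frac{\eta_0}4\max\{|P_j|,m_0\},
\]
and therefore
\[
D(\tilde P_j)\ge\frac{\eta_0}4\max\{|\tilde P_j|,m_0\}.
\]
Failure thus forces the last inequality for at least $r$ of the $n$ indices $j$. By Proposition~\ref{prop:main}, it has probability at most $C\sqrt{L_{m_0}/m_0}$ for each fixed $j$. Markov's inequality bounds the failure probability by
\[
\frac{Cn}r\sqrt{\frac{L_{m_0}}{m_0}}\le\frac{Cn\sqrt{\log(en/k)}}{k^{3/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:blocks}]
After the reduction, each $h_{ij}(X_j)$ is a function of one bit, and so is affine in that bit. The proof for linear rules therefore applies to additive rules.

For sub-experiments, define $Y_i\sim\mathrm{Bernoulli}(q)$ by independently thinning the event that $X_i$ has the correct sign. Then \eqref{eq:failure} still holds. Color the indices with $\kappa$ colors so that no color repeats within a sub-experiment. On failure, the errors of some color have deficit at least $\eta_0|A|/\kappa$.

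Fix a color. For each $i$ of that color, draw its sub-experiment once from its conditional law given $Y_i=0$ and once given $Y_i=1$, and let an independent bit $Y_i$ choose between the two draws. Condition on these draws and on all sub-experiments that lack the color. For each threshold, the errors of this color now form a halfspace selector in independent bits. Apply Proposition~\ref{prop:main} with $\eta=\eta_0/\kappa$ and $m=m_0$, and sum over colors and thresholds.
\end{proof}

\end{document}
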